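\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bL}{\bar{\Lambda}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{\textbf{Isolated stabilizing and non-stabilizing sampling periods of linear hybrid stochastic differential equations under periodically intermittent feedback}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodically intermittent feedback based on discrete time observations runs on two clocks, the sampling period $\delta$ and the control period $T$. We study the set of all $\delta$ that stabilize a linear hybrid stochastic system in mean square, assuming that the switching and the noise are irreducible. At $\delta/T=p/q$ the growth exponent departs from a $C^1$ function of $\delta$ by an explicit term of order $q^{-2}$. For almost every noise intensity, each zero of this function is therefore a limit of isolated stabilizing or isolated non-stabilizing periods, unless two explicit numbers both vanish there. The number of these periods with $q\le Q$ is asymptotic to an explicit multiple of $\log Q$. For almost every system and almost every prescribed decay rate, the periods that achieve the rate do not form a bounded interval $(0,\delta^*)$. In a two-mode example, the maximal allowable sampling period is a rational multiple of $T$, and is locally constant, at almost every noise intensity in a given range. The stability results carry over to local mean square stability of highly nonlinear delay equations in which the delay enters only the nonlinear terms.
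\end{abstract}

\noindent\textbf{MSC 2020:} 60H10, 93E15, 93C57, 11K60.

\noindent\textbf{Key words:} hybrid stochastic differential equations; discrete time observations; periodically intermittent feedback control; asynchronous switching; Diophantine approximation.

\section{Introduction}

A digital controller sees the state of a hybrid stochastic system only at the times $0,\delta,2\delta,\dots$. Observations are costly, so one wants to know which sampling periods $\delta$ can be used.

Since the work of Mao \cite{Mao}, the usual answer has been a sufficient bound: the controlled system is stable whenever $\delta$ is below a computable number. Such bounds were obtained for sampled observations of both the state and the mode in \cite{SZLM}, and for highly nonlinear systems in \cite{FFMXY}. Some exact results are also available. Wen, Mao, Liu and Zhou \cite{WMLZ} prove, under conditions on the coefficients, that the stabilizing periods of a scalar system with Brownian feedback form exactly an interval $(0,\delta^*)$. Cheng and Chen \cite{CC} characterize stabilizability of sampled systems with control-linear noise. All of these models have a single clock.

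Intermittent control adds a second clock, since the feedback acts only during the first $\theta$ time units of each period $T$. Sufficient conditions under Lipschitz assumptions are given in \cite{JHLMM}. Lan, Meng and Wang \cite{LMW} treat the highly nonlinear delay equation
\begin{equation}\label{nl}
\begin{aligned}
dx(t)&=\big[f(x(t),x(t-h(t)),r(t),t)+I(t)u(x(v(t)),r(v(t)),t)\big]dt\\
&\quad+g(x(t),x(t-h(t)),r(t),t)dB(t),
\end{aligned}
\end{equation}
where $v(t)=\lfloor t/\delta\rfloor\delta$ and $I$ is the indicator of $\bigcup_{k\in\Z}[kT,kT+\theta)$. They obtain exponential stability when $\delta$ is small and $\theta$ is large. Their model assumes no arithmetic relation between $\delta$ and $T$. This suggests a question that seems not to have been considered: what does the exact set of stabilizing periods look like, and does it depend on the arithmetic of $\delta/T$?

Deterministic loops with unrelated clocks have been studied for a long time, see \cite{KKKK,RF,FCW}. In particular, Ritchey and Franklin \cite{RF} obtain a sufficient stability criterion by averaging over the relative phase of the clocks, and we use the same averaging. The different roles of rational and irrational frequencies are also familiar from quasi-periodic cocycles \cite{BJ}. Our question requires more than an average or a continuity statement. It requires the exact size and sign of the effect of each rational ratio.

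We work with linear systems whose switching and noise are irreducible, and make three contributions. First, the mean square exponent equals a $C^1$ function $\bL(\delta)$ when $\delta/T$ is irrational, and we compute its deviation from $\bL$ at $\delta/T=p/q$ up to $O(q^{-3})$. The deviation has order $q^{-2}$, which is exactly the critical scale of rational approximation. Second, we count the isolated stabilizing and non-stabilizing periods near a typical threshold. There are infinitely many unless two explicit numbers $J_0,J_1$ both vanish. We exclude this degeneracy for almost every system and decay rate, and for all unstable scalar one-mode systems when $\delta\le\theta\wedge(T-\theta)$. Third, if all small periods stabilize and a sign condition on $J_0,J_1$ holds, then the best possible bound on $\delta$ is a rational multiple of $T$ for almost every noise intensity. For (\ref{nl}) the stability results apply locally, provided that the linear part has no delay.

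The tools are classical: Birkhoff's contraction theorem \cite{Bir}, Ruelle's complex extension of cone-preserving products \cite{Rue}, the Euler--Maclaurin formula, and a counting lemma in the manner of Erd\H{o}s and Schmidt \cite{Erd,Sch}.

Section 2 sets up the model. Section 3 computes the exponent, and Section 4 contains the main results. Section 5 gives an example with both kinds of isolated periods, and Section 6 concludes.

\section{Model description and Assumptions}

Let $B=(B_1,\dots,B_m)$ be a Brownian motion. Let $r(t)$ be an independent right-continuous Markov chain on $S=\{1,\dots,N\}$ with generator $\Gamma=(\gamma_{ij})$. Fix $0<\theta<T$ and put
$$\alpha=\delta/T,\qquad \rho=\theta/T.$$
Fractions $p/q$ are always reduced, with $q\ge1$. We write $\{s\}$ for the fractional part, $s^\pm=\max(\pm s,0)$, and
$$b(s)=\{s\}^2-\{s\}+\tfrac16=\frac1{2\pi^2}\sum_{k\ne0}\frac{e^{2\pi iks}}{k^2}.$$
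The jump of a function at $s$ is $[f](s)=f(s+)-f(s-)$. The letter $C$ denotes constants that may change from line to line.

Consider the controlled system in $\R^n$
\begin{equation}\label{lin}
dx(t)=\big[A_{r(t)}x(t)+I(t)K_{r(v(t))}x(v(t))\big]dt+\sqrt\nu\sum_{l=1}^mG_{r(t)l}\,x(t)\,dB_l(t),
\end{equation}
where $A_i,K_i,G_{il}$ are real $n\times n$ matrices and $\nu>0$ is the noise intensity. As in \cite{LMW}, both the state and the mode are sampled.

\begin{Assumption}\label{A1}
The generator $\Gamma$ is irreducible. For each $x\ne0$, the vectors $G_{i_kl_k}\cdots G_{i_1l_1}x$, taken over all $k\ge1$ and all indices, span $\R^n$.
\end{Assumption}

This assumption is in force throughout. For $n=1$ its second part says that some $G_{il}$ is nonzero. If $Nm\ge2$, that part holds for almost all $(G_{il})$, since two generic matrices generate the full matrix algebra.

For $x(0)\neq0$ and $\mu\in\R$ define
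$$\Lambda(\delta)=\limsup_{t\to\infty}\frac1t\log\E|x(t)|^2,\qquad \cS_\mu=\{\delta>0:\Lambda(\delta)<-\mu\}.$$
We will see that $\Lambda$ does not depend on $x(0)$ or $r(0)$. Thus $\cS_0$ is the set of stabilizing periods, and $\cS_\mu$ is the set of periods that give a decay rate better than $\mu$.

Let $\mathbb V$ be the space of $N$-tuples of symmetric $n\times n$ matrices, with inner product $\langle P,X\rangle=\sum_i\mathrm{tr}(P_iX_i)$. Let $\cC$ be the self-dual cone of positive semidefinite tuples, and let $\one$ be the tuple of identity matrices. A linear operator $M$ on $\mathbb V$ is \emph{strictly positive} if it maps $\cC\setminus\{0\}$ into the interior of $\cC$. Its adjoint $M^*$ is then strictly positive as well. We write $M\cdot X=MX/\langle\one,MX\rangle$.

For $t\in[k\delta,(k+1)\delta]$, let $z(t)\in\R^{2n}$ be the column formed by $x(t)$ and $x(k\delta)$. Put $Y_{ij}(t)=\E[z(t)z(t)^\top1_{\{r(k\delta)=i,\,r(t)=j\}}]$. It\^o's formula gives $Y'=(\cA+I(t)\cB)Y$, where
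$$\begin{aligned}
(\cA Y)_{ij}&=\hat A_jY_{ij}+Y_{ij}\hat A_j^\top+\nu\sum_l\hat G_{jl}Y_{ij}\hat G_{jl}^\top+\sum_{j'}\gamma_{j'j}Y_{ij'},\\
(\cB Y)_{ij}&=\hat K_iY_{ij}+Y_{ij}\hat K_i^\top,
\end{aligned}$$
$$\hat A_j=\begin{pmatrix}A_j&0\\0&0\end{pmatrix},\qquad
\hat G_{jl}=\begin{pmatrix}G_{jl}&0\\0&0\end{pmatrix},\qquad
\hat K_i=\begin{pmatrix}0&K_i\\0&0\end{pmatrix}.$$
Let $W(t)$, $t\in\R$, be the fundamental solution of this $T$-periodic equation. Put $(\mathcal EX)_{ij}=1_{\{i=j\}}\left(\begin{smallmatrix}X_i&X_i\\X_i&X_i\end{smallmatrix}\right)$, and let $(\mathcal RY)_j$ be the upper left block of $\sum_iY_{ij}$. For a phase $\omega\in\R/\Z$, set $\mathcal U(\omega)=W(T\omega+\delta)W(T\omega)^{-1}$ and
\begin{equation}\label{M}
M(\omega)=\mathcal R\,\mathcal U(\omega)\mathcal E,\qquad
M^+(\omega)=\mathcal R\cB\,\mathcal U(\omega)\mathcal E,\qquad
M^-(\omega)=\mathcal R\,\mathcal U(\omega)\cB\mathcal E.
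\end{equation}
Then the second moments $\Sigma_k=(\E[x(k\delta)x(k\delta)^\top1_{\{r(k\delta)=i\}}])_{i\in S}$ satisfy
\begin{equation}\label{rec}
\Sigma_{k+1}=M(k\alpha)\Sigma_k,\qquad \E|x(k\delta)|^2=\langle\one,\Sigma_k\rangle.
\end{equation}

The next assumption is used only in Theorem \ref{Tnl}.

\begin{Assumption}\label{A2}
In (\ref{nl}), the delay $h:\R_+\to[0,\tau]$ is Borel. The functions $f$, $g=(g_1,\dots,g_m)$ and $u$ are Borel, and locally Lipschitz in the space variables uniformly in $t$. As $(x,y)\to0$, uniformly in $i$ and $t$,
$$|f(x,y,i,t)-A_ix|+\sum_l|g_l(x,y,i,t)-\sqrt\nu G_{il}x|+|u(x,i,t)-K_ix|=o(|x|+|y|).$$
\end{Assumption}

\section{The mean square exponent}

Lemmas \ref{L1} and \ref{L2} below show that the limits
$$\begin{aligned}
X(\omega)&=\lim_{k\to\infty}\big(M(\omega-\alpha)\cdots M(\omega-k\alpha)\big)\cdot\one,\\
P(\omega)&=\lim_{k\to\infty}\big(M(\omega)^*\cdots M(\omega+k\alpha)^*\big)\cdot\one
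\end{aligned}$$
exist in the interior of $\cC$ and are continuous in $(\omega,\delta,\nu)$. Define
$$\ell(\omega)=\log\langle\one,M(\omega)X(\omega)\rangle,\qquad \bL(\delta)=\frac1\delta\int_0^1\ell(\omega)\,d\omega.$$
For an operator $V$ on $\mathbb V$, define
\begin{equation}\label{J}
\begin{aligned}
D_\omega(V)&=\frac{\langle P(\omega+\alpha),VX(\omega)\rangle}{\langle P(\omega+\alpha),M(\omega)X(\omega)\rangle},\\
J(\omega)&=D_{\omega-\alpha}\big(M^+(\omega-\alpha)\big)-D_\omega\big(M^-(\omega)\big).
\end{aligned}
\end{equation}
Finally, put $J_0=J(0)$ and $J_1=J(\rho)$.

\begin{Theorem}\label{T1}
The function $\bL$ is $C^1$ in $(\delta,\nu)\in(0,\infty)^2$, with $\partial_\nu\bL>0$, and $J_0,J_1$ are continuous. The exponent $\Lambda$ does not depend on the initial data, and it is continuous and strictly increasing in $\nu$. If $\delta/T$ is irrational, then $\Lambda(\delta)=\bL(\delta)$. If $\delta/T=p/q$, then
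\begin{equation}\label{res}
\Lambda(\delta)=\bL(\delta)+\frac{J_1\,b(q\rho)-J_0/6}{2pq}+O(q^{-3}),
\end{equation}
uniformly for $(\delta,\nu)$ in compact subsets of $(0,\infty)^2$.
\end{Theorem}

\begin{Remark}
The number $J(\omega)$ compares the effects of a short control pulse just before and just after an observation made at phase $\omega$. Only the phases at which the control is switched on and off enter (\ref{res}).
\end{Remark}

The proof uses three lemmas. Put $\chi(0)=1$, $\chi(\rho)=-1$, and $\chi=0$ elsewhere on $\R/\Z$.

\begin{Lemma}\label{L1}
(i) The operators $M(\omega)$ and $\partial_\nu M(\omega)$ are strictly positive.

(ii) The operators $M,M^\pm,\partial_\nu M$ are locally Lipschitz in $(\omega,\delta,\nu)$ and entire in $(A_i,K_i)_{i\in S}$. The operator $M$ is smooth wherever $\chi(\omega)=\chi(\omega+\alpha)=0$. Its derivatives of each order are bounded there, uniformly for $(\delta,\nu)$ in compact sets. Moreover,
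\begin{equation}\label{jump}
[\partial_\omega M](\omega)=T\big(\chi(\omega+\alpha)M^+(\omega)-\chi(\omega)M^-(\omega)\big).
\end{equation}
\end{Lemma}

\noindent\textbf{Proof.} (i) Solve (\ref{lin}) on $[0,\delta]$ with $I(T\omega+\cdot)$ in place of $I$, starting from $x(0)=x_0\ne0$ and $r(0)=i$. Each nonzero element of $\cC$ is a sum of tuples with a single nonzero entry of the form $x_0x_0^\top$. So it suffices to show that, for $w\ne0$ and $j\in S$, the number $\E[(w^\top x(\delta))^21_{\{r(\delta)=j\}}]$ and its $\nu$-derivative are positive.

Condition on the chain. Let $\Phi(t,s)$ be the propagator of $A_{r(\cdot)}$, and let $\bar x$ be the solution for $\nu=0$. Then
$$x(t)=\bar x(t)+\sqrt\nu\sum_l\int_0^t\Phi(t,s)G_{r(s)l}\,x(s)\,dB_l(s).$$
Iterating this identity and using the It\^o isometry, we can write the number in question as $\sum_{k\ge0}c_k\nu^k$. Here $c_0\ge0$, and for $k\ge1$ the coefficient $c_k$ is the expectation, on $\{r(\delta)=j\}$, of
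$$\sum_{l_1,\dots,l_k}\int_{0<s_1<\dots<s_k<\delta}\Big(w^\top\Phi(\delta,s_k)G_{r(s_k)l_k}\Phi(s_k,s_{k-1})\cdots G_{r(s_1)l_1}\bar x(s_1)\Big)^2ds.$$
By Assumption \ref{A1}, $w^\top e^{\delta A_j}G_{i_kl_k}\cdots G_{i_1l_1}x_0\ne0$ for some $k\ge1$ and some indices. For each $\varepsilon\in(0,\delta)$, with positive probability the chain visits $i_1,\dots,i_k$ in this order during $(0,\varepsilon)$ and equals $j$ on $[\varepsilon,\delta]$. On that event, the times $s_1<\dots<s_k<\varepsilon$ with $r(s_a)=i_a$ for all $a$ form a set of positive measure. If $\varepsilon$ is small, the integrand is positive on this set. Hence $c_k>0$.

(ii) Between consecutive switching times of $I$, the operator $W(t)$ is a finite product of exponentials of multiples of $\cA$ and $\cA+\cB$. It is continuous and invertible for all $t$. This gives the regularity. Formula (\ref{jump}) follows from
$$\partial_\omega\mathcal U=T\big((\cA+I(T\omega+\delta)\cB)\,\mathcal U-\mathcal U(\cA+I(T\omega)\cB)\big).$$
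\hfill$\Box$

\medskip
The next lemma is a form of the argument in \cite{Rue}.

\begin{Lemma}\label{L2}
Let $\cK$ be a compact set of strictly positive operators. There are a complex neighbourhood $\cK'$ of $\cK$, a number $\beta<1$, and holomorphic functions $H_k$ on $(\cK')^{k+1}$ with the following properties.

(i) For $M_0,M_1,\ldots\in\cK'$, the limit $u=\lim_k(M_1\cdots M_k)\cdot\one$ exists uniformly, and
$$\log\langle\one,M_0u\rangle=\sum_{k\ge0}H_k(M_0,\dots,M_k).$$
If all the $M_i$ lie in $\cK$, then $u$ lies in a fixed compact subset of the interior of $\cC$.

(ii) The function $H_k$ and its derivatives of order at most three, taken with respect to the norm $\max_i\|M_i\|$, are bounded by $C\beta^k$.
\end{Lemma}

\noindent\textbf{Proof.} Let $\Delta=\{u\in\cC:\langle\one,u\rangle=1\}$. The maps $u\mapsto M\cdot u$ with $M\in\cK$ send $\Delta$ into one compact subset $\Delta'$ of its relative interior. Birkhoff's theorem \cite{Bir} states that a positive operator whose image has diameter $d<\infty$ in Hilbert's projective metric contracts this metric by the factor $\tanh(d/4)$. On $\Delta'$ the projective and Euclidean metrics are equivalent. So there is $k_0$ such that every composition of $k_0$ of these maps is $\frac14$-Lipschitz on $\Delta$.

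Let $\Delta_\varepsilon$ be the $\varepsilon$-neighbourhood of $\Delta$ in the complexified hyperplane $\langle\one,u\rangle=1$. It is convex. Let $\cK_\eta$ be the complex $\eta$-neighbourhood of $\cK$. By compactness we can choose $\varepsilon$ and $\eta$ so that the following hold for $M_i\in\cK_\eta$, $u\in\Delta_\varepsilon$ and $0\le j\le k_0$:
\begin{itemize}
\item the map $u\mapsto(M_1\cdots M_j)\cdot u$ has uniformly bounded derivative, of norm at most $\frac12$ when $j=k_0$;
\item the real part of $\langle\one,M_0((M_1\cdots M_j)\cdot u)\rangle$ is at least $1/C$.
\end{itemize}
After decreasing $\eta$, the $k_0$-fold compositions map $\Delta_\varepsilon$ into itself, and $M\cdot\one\in\Delta_\varepsilon$ for all $M\in\cK_\eta$.

Put $u_0=\one/\langle\one,\one\rangle$ and $u_k=(M_1\cdots M_k)\cdot u_0$. The points $u_k$ and $u_{k-1}$ are the images of $M_k\cdot u_0$ and $u_0$ under the same composition of $k-1$ maps. Splitting this composition into blocks of length $k_0$ gives $|u_k-u_{k-1}|\le C\beta^k$, with $\beta=2^{-1/k_0}$. Take $H_0=\log\langle\one,M_0u_0\rangle$ and
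$$H_k=\log\langle\one,M_0u_k\rangle-\log\langle\one,M_0u_{k-1}\rangle\qquad(k\ge1).$$
Then (i) holds, and $|H_k|\le C\beta^k$ on $\cK_\eta^{k+1}$. Cauchy's estimates on balls for the maximum norm have constants independent of $k$. They give (ii) on $\cK'=\cK_{\eta/2}$. \hfill$\Box$

\begin{Lemma}\label{L3}
Let $f$ be continuous and piecewise $C^3$ on $\R/\Z$. Let $\mathrm{TV}(f'')$ be the total variation of its piecewise second derivative. Then
$$\Big|\frac1q\sum_{j=0}^{q-1}f\Big(\frac jq\Big)-\int_0^1f+\frac1{2q^2}\sum_\omega[f'](\omega)\,b(q\omega)\Big|\le\frac{\mathrm{TV}(f'')}{q^3}.$$
\end{Lemma}

\noindent\textbf{Proof.} The first two terms equal $\sum_{k\ne0}\hat f(kq)$. Integration by parts shows that, for $k\neq0$, the coefficient $\hat f(k)$ differs from $-(2\pi k)^{-2}\sum_\omega[f'](\omega)e^{-2\pi ik\omega}$ by at most $\mathrm{TV}(f'')/|2\pi k|^3$. Now use the Fourier series of $b$. \hfill$\Box$

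\medskip
\noindent\textbf{Proof of Theorem \ref{T1}.} Let $(\delta,\nu)$ range over a compact rectangle, and let $\cK$ be the set of all the corresponding operators $M(\omega)$. Lemma \ref{L2}, applied to $\cK$ and to its adjoints, shows that $X$ and $P$ exist and are continuous. Hence $\ell$ and $J$ are continuous.

\emph{Step 1: reduction to averages.} We have $M(\omega)X(\omega)=e^{\ell(\omega)}X(\omega+\alpha)$. For any nonzero $\Sigma\in\cC$, both $M(\omega)\cdot\Sigma$ and $X(\omega+\alpha)$ lie in $\Delta'$. Each is therefore at most $C$ times the other in the order of $\cC$. By (\ref{rec}),
\begin{equation}\label{birk}
\log\frac{\E|x((k'+k)\delta)|^2}{\E|x(k'\delta)|^2}=\sum_{j=k'}^{k'+k-1}\ell(j\alpha)+O(1),
\end{equation}
uniformly in $k$, $k'$ and the nonzero data at time $k'\delta$. Also $\E|x(t)|^2\le C\E|x(v(t))|^2$. For irrational $\alpha$, equidistribution gives $\Lambda=\bL$. For $\alpha=p/q$ we obtain
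\begin{equation}\label{rat}
\delta\Lambda(\delta)=\frac1q\sum_{j=0}^{q-1}\ell(j/q).
\end{equation}
In both cases $\Lambda$ is independent of the initial data and continuous in $\nu$.

\emph{Step 2: regularity and monotonicity.} By Lemma \ref{L2}, $\ell=\sum_kd_k$, where
$$d_k(\omega)=H_k\big(M(\omega),M(\omega-\alpha),\dots,M(\omega-k\alpha)\big).$$
The function $d_k$ is Lipschitz in $(\omega,\delta,\nu)$ with constant $C(k+1)\beta^k$. For given $(\delta,\nu)$, it is smooth near $(\omega,\delta,\nu)$ for all but at most $4(k+1)$ phases $\omega$. By dominated convergence, $\int_0^1d_k\,d\omega$ is $C^1$ in $(\delta,\nu)$, with gradient at most $C(k+1)\beta^k$. Thus $\bL$ is $C^1$.

By Lemma \ref{L1} and compactness, $\partial_\nu M-cM$ preserves $\cC$ for some $c>0$. So $e^{-c\nu}M(\omega)\Sigma$ increases with $\nu$ for each $\Sigma\in\cC$. It follows from (\ref{rec}) that
$$\Lambda(\delta,\nu')\ge\Lambda(\delta,\nu)+c(\nu'-\nu)/\delta\qquad(\nu'>\nu).$$
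Irrational ratios are dense, so the same inequality holds for $\bL$. Hence $\partial_\nu\bL>0$.

\emph{Step 3: the effect of one factor.} Let $\partial_jH_k$ be the derivative of $H_k$ with respect to $M_j$. We claim that
\begin{equation}\label{D}
\sum_{j\ge0}\sum_{k\ge j}\partial_jH_k\big(M(\omega+j\alpha),\dots,M(\omega+(j-k)\alpha)\big)V=D_\omega(V).
\end{equation}
The series converges absolutely. In the sequence $(M(\omega+i\alpha))_{i\in\Z}$, replace only the term with $i=0$ by $M(\omega)+tV$. For small $t$, the sum $\sum_{j=0}^L\sum_kd_k(\omega+j\alpha)$, computed from the modified sequence, telescopes to
$$\log\big\langle M(\omega+\alpha)^*\cdots M(\omega+L\alpha)^*\one,\ (M(\omega)+tV)X(\omega)\big\rangle.$$
Differentiating at $t=0$ and letting $L\to\infty$ gives (\ref{D}).

\emph{Step 4: rational ratios.} Let $\alpha=p/q$. Away from its at most $4(k+1)$ break points, $d_k$ has second and third $\omega$-derivatives bounded by $C\beta^k$. Hence $\sum_k\mathrm{TV}(d_k'')\le C$. By (\ref{rat}) and Lemma \ref{L3},
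\begin{equation}\label{EM}
\delta(\Lambda-\bL)=-\frac1{2q^2}\sum_k\sum_\omega[d_k'](\omega)\,b(q\omega)+O(q^{-3}).
\end{equation}
Since $M$ is continuous, the chain rule gives
$$[d_k'](\omega)=\sum_{j=0}^k\partial_jH_k\big(M(\omega),\dots,M(\omega-k\alpha)\big)\,[\partial_\omega M](\omega-j\alpha).$$
In the $j$-th term replace $\omega$ by $\omega+j\alpha$. This leaves $b(q\omega)$ unchanged, because $q\alpha\in\Z$. By (\ref{D}), (\ref{jump}) and (\ref{J}), the double sum in (\ref{EM}) equals
$$\sum_\omega b(q\omega)D_\omega\big([\partial_\omega M](\omega)\big)=T\sum_\omega\chi(\omega)b(q\omega)J(\omega)=T\Big(\frac{J_0}6-J_1b(q\rho)\Big).$$
Dividing (\ref{EM}) by $\delta=Tp/q$ gives (\ref{res}). \hfill$\Box$

\section{Main results}

Fix $\mu\in\R$. The case $\mu=0$ is that of stability. A \emph{threshold} is a zero of $\bL+\mu$. We call $\delta$
$$\begin{aligned}
&\text{a \emph{hole} if}&&\bL(\delta)+\mu<0\le\Lambda(\delta)+\mu,\\
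&\text{an \emph{island} if}&&\Lambda(\delta)+\mu<0<\bL(\delta)+\mu.
\end{aligned}$$
By Theorem \ref{T1}, holes and islands are rational multiples of $T$, and a compact set without thresholds contains only finitely many of them. So a hole is an isolated point of the complement of $\cS_\mu$, and an island is an isolated point of $\cS_\mu$. If there are infinitely many of either kind, then $\cS_\mu$ has infinitely many connected components.

To count them we use a measure $\eta_\rho$ on $\R/\Z$. For irrational $\rho$ it is $6/\pi^2$ times Lebesgue measure. If $\rho$ is rational with denominator $s$, it is carried by the points $k/s$, and
\begin{equation}\label{eta}
\eta_\rho(\{k/s\})=\frac1s\prod_{\varpi\nmid s}(1-\varpi^{-2})\prod_{\varpi\mid\gcd(k,s)}(1-\varpi^{-1}),
\end{equation}
where $\varpi$ runs over the primes. In both cases the support of $\eta_\rho$ is the closure of $\Z\rho$ in $\R/\Z$.

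\begin{Theorem}\label{T2}
There is a set $\cG_\rho\subset(0,\infty)$ of full Lebesgue measure, depending only on $\rho$, with the following property. Let $\delta^*$ be a threshold with $\bL'(\delta^*)\ne0$, and put
$$F(s)=\frac{J_1\,b(s)-J_0/6}{2\delta^*|\bL'(\delta^*)|},$$
where $J_0,J_1$ are evaluated at $\delta^*$. Fix a compact neighbourhood of $\delta^*$ in $(0,\infty)$ that contains no other threshold. Let $N_+(Q)$ and $N_-(Q)$ be the numbers of holes and of islands $Tp/q$ in it with $q\le Q$.

(i) If $\delta^*/T\in\cG_\rho$, then
\begin{equation}\label{count}
\lim_{Q\to\infty}\frac{N_\pm(Q)}{\log Q}=\int F^\pm\,d\eta_\rho.
\end{equation}
At least one of the two limits is positive unless $J_0=J_1=0$.

(ii) If $\delta^*/T$ is rational, then $N_+$ and $N_-$ are bounded.
\end{Theorem}

We need a counting lemma, in which $\varphi$ is Euler's function. Results of this type go back to \cite{Erd,Sch}, and \cite{ABH} gives a much more general two-sided theorem. We need a one-sided version with non-monotone weights, so we include a proof.

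\begin{Lemma}\label{L4}
Let $(c_q)$ be a bounded nonnegative sequence, and let $\sigma\in\{1,-1\}$. For almost every $a\in\R$,
$$\#\Big\{\frac pq:\ q\le Q,\ 0<\sigma q^2\Big(a-\frac pq\Big)\le c_q\Big\}=\sum_{q\le Q}\frac{\varphi(q)c_q}{q^2}+o(\log Q).$$
\end{Lemma}

\noindent\textbf{Proof.} Let $Z_j(a)$ count the fractions with $2^j\le q<2^{j+1}$ that satisfy the inequality. It is $1$-periodic, and its mean is the sum of $\varphi(q)c_q/q^2$ over this range of $q$. These fractions are $4^{-j-1}$-separated, and those counted lie within $C4^{-j}$ of $a$. So $Z_j\le C$.

The Ramanujan sum $\sum_pe^{2\pi ikp/q}$, taken over reduced residues $p$, has modulus at most $\gcd(k,q)$. Let $d(k)$ be the number of divisors of $k$. For $k\neq0$,
$$|\hat Z_j(k)|\le C4^{-j}\sum_{q<2^{j+1}}\gcd(k,q)\le C2^{-j}d(|k|).$$
Since $\sum_{k\le H}d(k)^2\le H(1+\log H)^3$, it follows that
\begin{equation}\label{low}
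\sum_{0<|k|\le H}|\hat Z_j(k)|^2\le C4^{-j}H(1+\log H)^3.
\end{equation}
On $\R/\Z$, the bounded function $Z_j$ is a sum of at most $4^{j+1}$ periodized indicators of intervals. Hence $\|Z_j(\cdot+t)-Z_j\|_2^2\le C4^j|t|$. Averaging over $t\in[0,1/H]$ and using Parseval's identity gives
\begin{equation}\label{high}
\sum_{|k|>H}|\hat Z_j(k)|^2\le C4^j/H.
\end{equation}

Let $i\le j$ and $H=2^{i+j}$. Apply (\ref{low}) to $Z_j$ and (\ref{high}) to $Z_i$. The Cauchy--Schwarz inequality gives
$$|\mathrm{Cov}(Z_i,Z_j)|\le C\min\{1,(1+j)^{3/2}2^{-(j-i)/2}\}.$$
So $\sum_{j<L}Z_j$ has variance $O(L\log L)$. By Chebyshev's inequality and the Borel--Cantelli lemma, for almost every $a$ it differs from its mean by $o(L)$ along the squares $L=k^2$. Since $Z_j\le C$, this extends to all $L$, and then to all $Q$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}.} Let $f$ be continuous on $\R/\Z$, and let $\mathfrak m$ be the M\"obius function. The identity $\varphi(q)/q=\sum_{d\mid q}\mathfrak m(d)/d$ gives
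$$\frac1{\log Q}\sum_{q\le Q}\frac{\varphi(q)f(q\rho)}{q^2}=\sum_{d\ge1}\frac{\mathfrak m(d)}{d^2}\,\frac1{\log Q}\sum_{k\le Q/d}\frac{f(kd\rho)}k.$$
Each normalized inner sum is uniformly bounded, and tends to the mean of $f$ over the closed subgroup generated by $d\rho$. Hence the whole expression tends to $\int f\,d\eta_\rho$. For irrational $\rho$ this follows from $\sum_d\mathfrak m(d)/d^2=6/\pi^2$. For rational $\rho$ with denominator $s$, the weight of $f(k/s)$ is
$$\sum_{d:\ \gcd(d,s)\mid k}\frac{\mathfrak m(d)\gcd(d,s)}{s\,d^2},$$
whose Euler product is (\ref{eta}).

Let $\cG_\rho$ be the set of irrational $a>0$ at which Lemma \ref{L4} holds for both signs and for all sequences $c_q=(y_0+y_1b(q\rho))^+$ with rational $y_0,y_1$. For $a\in\cG_\rho$, the count in that lemma, divided by $\log Q$, tends to $\int(y_0+y_1b)^+d\eta_\rho$. The count is monotone in $(c_q)$. By approximation from above and below, the same limit holds for all real $y_0,y_1$.

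Put $a=\delta^*/T$, $\sigma=\mathrm{sign}\,\bL'(\delta^*)$ and $t=\sigma q^2(a-p/q)$. On the chosen neighbourhood $|\bL+\mu|\ge|\delta-\delta^*|/C$. At a hole or an island, $|\bL+\mu|\le|\Lambda-\bL|\le Cq^{-2}$. So all holes and islands satisfy $0<|t|\le C_0$ for some $C_0\ge1+\max|F|$. If $a$ is rational with denominator $q_0$, then $t\neq0$ implies $|t|\ge q/q_0$. This proves (ii).

For fractions with $|t|\le C_0$ and large $q$, the number $\bL(Tp/q)+\mu$ has the sign of $-t$. Theorem \ref{T1} gives, as $q\to\infty$,
$$q^2\big(\Lambda(Tp/q)+\mu\big)=T|\bL'(\delta^*)|\big(F(q\rho)-t+o(1)\big).$$
Thus, for each $\varepsilon>0$ and all large $q$,
\begin{equation}\label{sand}
\begin{aligned}
0<t\le F(q\rho)-\varepsilon\ &\Longrightarrow\ \text{hole}\ \Longrightarrow\ 0<t\le F(q\rho)+\varepsilon,\\
0<-t\le-F(q\rho)-\varepsilon\ &\Longrightarrow\ \text{island}\ \Longrightarrow\ 0<-t\le-F(q\rho)+\varepsilon.
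\end{aligned}
\end{equation}
Counting the fractions on both sides and letting $\varepsilon\to0$ gives (\ref{count}). If both limits are zero, then $F$ vanishes on the support of $\eta_\rho$, so $F(0)=F(\rho)=0$. Since $b(\rho)\ne b(0)$, this forces $J_0=J_1=0$. \hfill$\Box$

\medskip
Call a threshold $\delta^*$ \emph{typical} if $\bL'(\delta^*)\ne0$ and $\delta^*/T\in\cG_\rho$. The next theorem says when the hypotheses of Theorem \ref{T2}(i) hold.

\begin{Theorem}\label{T3}
(i) Fix $\mu$ and all the data of (\ref{lin}) except $\delta$ and $\nu$. For almost every $\nu>0$, every threshold is typical.

(ii) Fix $\Gamma$, $(G_{il})$, $\nu$, $T$ and $\theta$. For almost every $(A_i,K_i)_{i\in S}$ and almost every $\mu$, every threshold is typical and has $J_0\ne0$. In this case $\cS_\mu$ has infinitely many components whenever a threshold exists. In particular, $\cS_\mu$ is not a bounded interval of positive length.

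(iii) Let $n=N=1$ and $\mu=0$, and suppose that $2A_1+\nu\sum_lG_{1l}^2>0$, so that the uncontrolled system is unstable. Then $(J_0,J_1)\ne(0,0)$ at every threshold $\delta^*\le\theta\wedge(T-\theta)$. Hence, for almost every such $\nu$, every such threshold is a limit of holes or islands.
\end{Theorem}

\noindent\textbf{Proof.} We use two facts about a $C^1$ function of one variable: it maps null sets to null sets, and its critical values form a null set.

(i) Since $\partial_\nu\bL>0$, the set $\{\bL+\mu=0\}$ is the graph $\nu=\psi(\delta)$ of a $C^1$ function on an open set. We have $\psi'=0$ exactly where $\partial_\delta\bL=0$. It suffices to discard the critical values of $\psi$ and the image under $\psi$ of $\{\delta:\delta/T\notin\cG_\rho\}$.

(ii) Fix $\delta$. By (\ref{D}) and Lemmas \ref{L1} and \ref{L2}, $J_0$ is real analytic in $(A_i,K_i)_{i\in S}$ on the whole of $\R^{2Nn^2}$. We show that it is not identically zero.

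Take $K_i=\kappa\,\mathrm{Id}$ for all $i$, and let $\kappa\to0$. At $\kappa=0$, the objects $M$, $X$ and $P$ do not depend on $\omega$. Under $\cA$ the upper left blocks evolve on their own, and the upper left blocks of $\cB\mathcal EX$ are $2\kappa$ times those of $\mathcal EX$. Hence $M^-/\kappa\to2M$. Therefore $J_0/\kappa\to2(R-1)$, where
$$R=\frac{\E[x(\delta)^\top P_{r(\delta)}x(0)]}{\E[x(\delta)^\top P_{r(\delta)}x(\delta)]}$$
is computed for the uncontrolled system with initial second moments $X$. Replacing each $A_i$ by $A_i+a\,\mathrm{Id}$ multiplies $x(\delta)$ by $e^{a\delta}$ and leaves $X$ and $P$ unchanged. So it multiplies $R$ by $e^{-a\delta}$, and $R\ne1$ for large $a$.

The zero set of $J_0$ is thus null for each $\delta$. By Fubini's theorem, for almost every $(A_i,K_i)_{i\in S}$ the set
$$\mathcal N=\{\delta:\ J_0=0\ \text{or}\ \delta/T\notin\cG_\rho\}$$
is null. Discard those $\mu$ for which $-\mu$ lies in $\bL(\mathcal N)$ or is a critical value of $\bL$. For the remaining $\mu$, Theorem \ref{T2} gives infinitely many holes or islands near every threshold. Finally, suppose that $\cS_\mu$ were a bounded interval of positive length. Since $\Lambda=\bL$ on a dense set, its right end point would be a threshold. This is a contradiction.

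(iii) Write $a=A_1$, $k=-K_1$ and $c=2a+\nu\sum_lG_{1l}^2$. Then $c>0$ and $c-a>|a|$. Let $y_2,y_1,y_0$ be the upper left, off-diagonal and lower right entries of $Y$. They satisfy
\begin{equation}\label{sc}
y_2'=cy_2-2kIy_1,\qquad y_1'=ay_1-kIy_0,\qquad y_0'=0.
\end{equation}
The number $M(\omega)$ is $y_2(\delta)$ for the initial value $(1,1,1)$. If $k\le0$, then $M\ge e^{c\delta}$ and there is no threshold. So let $k>0$ and $\delta\le\theta\wedge(T-\theta)$.

The control is off throughout the sampling intervals with phases $-\alpha$ and $\rho$, where $M=e^{c\delta}$. It is on throughout those with phases $0$ and $\rho-\alpha$, where $M$ has a common value $M_{\rm on}>0$. From (\ref{sc}),
\begin{equation}\label{four}
\begin{aligned}
M^+(-\alpha)&=-2ke^{a\delta},&M^-(0)&=-2ke^{c\delta}\Big(1-k\int_0^\delta e^{(a-c)t}dt\Big),\\
M^-(\rho)&=-2ke^{c\delta},\quad&M^+(\rho-\alpha)&=-2ke^{a\delta}\Big(1-k\int_0^\delta e^{-at}dt\Big).
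\end{aligned}
\end{equation}
Here $D_\omega(V)=V/M(\omega)$. If $J_1=0$, then $1-k\int_0^\delta e^{-at}dt=e^{-a\delta}M_{\rm on}$. Since $a-c<-a$, it follows that
$$J_0=-2ke^{(a-c)\delta}+\frac{2ke^{c\delta}}{M_{\rm on}}\Big(1-k\int_0^\delta e^{(a-c)t}dt\Big)\ge2k\big(e^{(c-a)\delta}-e^{(a-c)\delta}\big)>0.$$
The last assertion follows from (i) and Theorem \ref{T2}. \hfill$\Box$

\begin{Remark}
Both clocks are needed. If $\theta=T$, then $M$ is independent of $\omega$ and entire in $\delta$. By Lemma \ref{L2}, $\Lambda$ is then real analytic, so $\cS_\mu$ is a locally finite union of open intervals.
\end{Remark}

Now take $\mu=0$. The best possible bound in a criterion of the form ``every $\delta<\delta_{\max}$ stabilizes'' is
$$\delta_{\max}(\nu)=\inf\{\delta>0:\Lambda(\delta,\nu)\ge0\}.$$
By Theorem \ref{T1}, it is nonincreasing in $\nu$.

\begin{Theorem}\label{T4}
Let $\mathcal V\subset(0,\infty)$ be an interval and let $\delta_0>0$. Suppose that, for each $\nu\in\mathcal V$,

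(a) $\Lambda$ and $\bL$ are negative on $(0,\delta_0]$;

(b) a threshold exists, and at the least threshold $\delta^*(\nu)$ we have $J_1b(q\rho)>J_0/6$ for some integer $q$.

\noindent Then, for almost every $\nu\in\mathcal V$, the period $\delta_{\max}(\nu)$ is a hole, and $\delta_{\max}(\nu)<\delta^*(\nu)$. In particular $\delta_{\max}(\nu)/T$ is rational. Moreover, $\delta_{\max}$ is constant in a neighbourhood of $\nu$.
\end{Theorem}

\noindent\textbf{Proof.} Take $\nu$ in the interior of $\mathcal V$ such that $\delta^*(\nu)$ is typical and $\Lambda(\delta,\nu)\ne0$ whenever $\delta/T$ is rational. Since $\Lambda$ is strictly increasing in $\nu$, the second requirement excludes only countably many values. By Theorem \ref{T3}(i), almost every $\nu$ qualifies.

By (b), $\int F^+d\eta_\rho>0$, so holes accumulate at $\delta^*(\nu)$. They do so from the left, because $\bL$ changes sign from negative to positive there. Pick a hole $\delta_1\in(\delta_0,\delta^*(\nu))$. There is $\varepsilon>0$ such that $\bL(\cdot,\nu')\le-\varepsilon$ on $[\delta_0,\delta_1]$ for all $\nu'$ near $\nu$. By Theorem \ref{T1}, $\Lambda(\cdot,\nu')$ is then negative on $(0,\delta_1]$ outside one fixed finite set of rational multiples of $T$. At each point of this set, $\Lambda$ has a constant nonzero sign for $\nu'$ near $\nu$. The sign at $\delta_1$ is positive. So $\delta_{\max}(\nu')$ is the least point of the set with positive sign, and does not depend on $\nu'$. \hfill$\Box$

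\medskip
Finally we return to (\ref{nl}), by a standard linearization argument. Let $\xi$ be the initial segment. Put $\|x_t\|=\sup_{t-\tau\le s\le t}|x(s)|$ and $\sigma_R=\inf\{t\ge0:|x(t)|\ge R\}$. We call (\ref{nl}) \emph{locally exponentially stable in mean square} if there are $R,C,\lambda>0$ such that, for every initial mode,
\begin{equation}\label{loc}
\E\big[|x(t)|^21_{\{t<\sigma_R\}}\big]\le Ce^{-\lambda t}\|\xi\|^2\qquad(t\ge0,\ \|\xi\|<R).
\end{equation}

\begin{Theorem}\label{Tnl}
Under Assumptions \ref{A1} and \ref{A2}, equation (\ref{nl}) is locally exponentially stable in mean square if and only if $\delta\in\cS_0$.
\end{Theorem}

\noindent\textbf{Proof.} Let $t_0$ and $H$ be multiples of $\delta$. On $\{t_0<\sigma_R\}$, let $\tilde x$ solve (\ref{lin}) from time $t_0$, with $\tilde x(t_0)=x(t_0)$. Up to time $\sigma_R$, the difference $x-\tilde x$ solves (\ref{lin}) with extra drift and diffusion terms. These are bounded by $\varepsilon(R)\sup_{t_0-\tau\le s\le t}|x(s)|$, where $\varepsilon(R)\to0$ as $R\to0$. For small $R$, the inequalities of Doob and Gronwall give
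\begin{equation}\label{cmp}
\E\Big[\sup_{t_0\le t\le(t_0+H)\wedge\sigma_R}|x(t)-\tilde x(t)|^2\,\Big|\,\mathcal F_{t_0}\Big]\le C_H\,\varepsilon(R)^2\|x_{t_0}\|^2,
\end{equation}
with $C_H$ independent of $t_0$ and $R$.

Suppose that $\Lambda(\delta)<0$. The sums in (\ref{birk}), divided by $k$, converge to $\delta\Lambda$ uniformly in $k'$, by periodicity or by unique ergodicity. So there is $H>\tau$ with $\E[\|\tilde x_{t_0+H}\|^2\mid\mathcal F_{t_0}]\le|x(t_0)|^2/8$ for all $t_0$. Choose $R$ with $C_H\varepsilon(R)^2\le1/8$. Then
$$\E\big[\|x_{t_0+H}\|^21_{\{t_0+H<\sigma_R\}}\big]\le\tfrac12\,\E\big[\|x_{t_0}\|^21_{\{t_0<\sigma_R\}}\big].$$
Iterating, and using (\ref{cmp}) at intermediate times, we obtain (\ref{loc}).

Conversely, if (\ref{loc}) holds for some $R$, then it holds for all smaller $R$ with the same $C$ and $\lambda$. Take $\xi\equiv R^2x_0$ with $|x_0|=1$, and let $\hat x$ solve (\ref{lin}) from $x_0$. By (\ref{cmp}), for each $H$ we have $\sup_{t\le H\wedge\sigma_R}|R^{-2}x(t)-\hat x(t)|\to0$ in probability as $R\to0$. Since $|R^{-2}x(\sigma_R)|=1/R$, we also have $\mathbb P(\sigma_R\le H)\to0$. Fatou's lemma gives $\E|\hat x(t)|^2\le Ce^{-\lambda t}$, so $\Lambda(\delta)<0$. \hfill$\Box$

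\section{An example}

Let $T=1$, $\theta=\frac12$ and $\nu\in\mathcal V=[0.9,0.94]$. Consider the scalar equation
\begin{equation}\label{ex}
\begin{aligned}
dx(t)&=\big[-12x^3(t)+0.5x^3(t-h(t))+I(t)K_{r(v(t))}x(v(t))\big]dt\\
&\quad+\big[\sqrt\nu\,x(t)+0.5x^2(t-h(t))\big]dB(t)
\end{aligned}
\end{equation}
with any bounded Borel delay $h$, where
$$K_1=-3,\qquad K_2=0,\qquad\Gamma=500\begin{pmatrix}-2&2\\1&-1\end{pmatrix}.$$
The nonlinear terms and the shape of $\Gamma$ are borrowed from the example in \cite{LMW}. By Theorem \ref{Tnl}, it suffices to study (\ref{lin}) with $A_i=0$ and $G_{i1}=1$. We restrict attention to $\delta\le\frac16$.

\emph{The one-step operator.} In a sampling interval with phase $\omega$, the control is on during a single, possibly empty, interval $[s,s+l]\subset[0,\delta]$. Put
$$U(l)=\int_0^le^{-\nu t}(1-3t)\,dt,\qquad\zeta=1-6e^{-\nu s}U(l)\in[1-6\delta,1].$$
Let $\Pi=e^{\delta\Gamma}$ and $\kappa=e^{-1500\delta}$, so that $\Pi_{i1}=\frac13+\kappa(1_{\{i=1\}}-\frac13)$. Between observations the chain does not affect $x$. Hence (\ref{sc}) gives $(M(\omega)X)_j=e^{\nu\delta}(\Pi_{1j}\zeta X_1+\Pi_{2j}X_2)$, and
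\begin{equation}\label{exl}
\ell(\omega)=\nu\delta+\log\big(1-6X_1(\omega)e^{-\nu s}U(l)\big).
\end{equation}
Moreover $X_1(\omega+\alpha)=\frac13+\kappa(\tilde X-\frac13)$, where $\tilde X=\zeta X_1/(\zeta X_1+X_2)$ lies between $(1-6\delta)X_1(\omega)$ and $X_1(\omega)$. Taking the supremum over $\omega$ gives $X_1\le\frac13$. Then $d=\frac13-\inf X_1$ satisfies $d\le\kappa(d+2\delta)$. So $d\le2\delta/(e^{1500\delta}-1)\le1/750$, that is,
$$0.996\le3X_1(\omega)\le1.$$

\emph{Location of a threshold.} We have
$$(1-\delta)(1-\tfrac32\delta)\,l\le e^{-\nu s}U(l)\le l-\tfrac32l^2.$$
The mean of $l$ is $\delta/2$, both along the sampling sequence and over $\omega$. Using $\log(1-y)\le-y$ in (\ref{exl}), we find for $\delta\le\frac1{50}$ that
$$\Lambda(\delta)\vee\bL(\delta)\le\nu-0.996\cdot0.98\cdot0.97<\nu-0.946<0.$$
For $\delta=\frac16$, we have $l=\frac16$ on a set of phases of measure $\frac13$. On two further intervals of length $\frac16$, $l$ runs linearly between $0$ and $\frac16$, and elsewhere $l=0$. Thus $\int_0^1(l-\frac32l^2)\,d\omega=\frac7{108}$. Also $2(l-\frac32l^2)\le\frac14$, and $\log(1-y)\ge-1.151y$ on $[0,\frac14]$. Hence
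$$\bL(\tfrac16)\ge\nu-1.151\cdot\tfrac79>\nu-0.896>0.$$
So the least threshold $\delta^*$ lies in $(\frac1{50},\frac16)$.

\emph{The signs of $F$.} Let $\delta\in[\frac1{50},\frac16]$, so that $\kappa<10^{-13}$. Put
$$E=e^{-\nu\delta},\qquad L=\int_0^\delta e^{-\nu t}dt,\qquad U=U(\delta).$$
Since $K_2=0$, we have $(M^\pm X)_j=e^{\nu\delta}\Pi_{1j}\zeta_\pm X_1$. At the four relevant phases, $e^{\nu\delta}\zeta_\pm$ is given by (\ref{four}) with $a=0$, $k=3$ and $c=\nu$. Therefore
$$D_\omega(M^\pm)=\frac{w\zeta_\pm}{w\zeta+1-w},\qquad\text{where}\quad\frac w{1-w}=\frac{X_1(\omega)\,(\Pi P(\omega+\alpha))_1}{X_2(\omega)\,(\Pi P(\omega+\alpha))_2}.$$
We have $|X_1-\frac13|\le\kappa$, and the two rows of $\Pi$ agree up to factors in $[1-4\kappa,1+4\kappa]$. So $|w-\frac13|<10^{-12}$. Up to errors smaller than $10^{-9}$, the numbers $J_0$ and $J_1$ thus equal
$$\tilde J_0=\frac{2(1-3L)}{1-2U}-2E,\qquad\tilde J_1=2-\frac{2E(1-3\delta)}{1-2U}.$$
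Now $1-E=\nu L$, $E\ge\frac56$, $U\le L\le\delta$ and $L>0.019$. Chebyshev's integral inequality gives $U\ge(1-\frac32\delta)L\ge\frac34L$. Consequently,
$$\begin{aligned}
\tfrac12(1-2U)(\tilde J_1-\tilde J_0)&=3E\delta+3L-2U(1+E)\ge L,\\
\tfrac12(1-2U)(\tilde J_1+2\tilde J_0)&=3\nu L+3E\delta-6L+2U(2E-1)\\
&\ge(2.7+2.5-6+1)L=0.2L.
\end{aligned}$$
It follows that $J_1-J_0>0$ and $J_1+2J_0>0$. Since $b(0)=\frac16$ and $b(\frac12)=-\frac1{12}$, this means $F(0)>0>F(\frac12)$ at every typical threshold in this range.

\emph{Conclusion.} By Theorems \ref{T2} and \ref{T3}(i), for almost every $\nu\in[0.9,0.94]$,
$$N_+(Q)\sim\frac{2F(0)}{\pi^2}\log Q,\qquad N_-(Q)\sim\frac{4|F(\frac12)|}{\pi^2}\log Q.$$
So infinitely many isolated periods just below $\delta^*$ fail to stabilize (\ref{ex}) in the sense of (\ref{loc}), and infinitely many isolated periods just above $\delta^*$ do stabilize it. By (\ref{sand}), with finitely many exceptions, the former have even denominators and the latter have odd denominators. Theorem \ref{T4} applies with $\delta_0=\frac1{50}$ and $q=2$. Hence the maximal allowable sampling period is rational and locally constant at almost every $\nu\in[0.9,0.94]$.

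\section{Concluding Remark}

For linear hybrid systems with irreducible switching and noise, a rational ratio $p/q$ between the sampling and control periods changes the mean square exponent by an explicit term of order $q^{-2}$. Near a typical threshold with $(J_0,J_1)\ne(0,0)$, this splits the set of admissible sampling periods into infinitely many components. In the example it also forces the best bound on $\delta$ to be rational for almost every noise intensity in the stated range.

Three points remain open. At the single rate $\mu=0$, we have verified $(J_0,J_1)\neq(0,0)$ only for the scalar systems of Theorem \ref{T3}(iii) and for the example. In general dimension it is proved for almost every system and almost every rate. A delay in the linear terms makes $\mathbb V$ infinite dimensional and is not covered. Finally, for nonlinear equations we characterize the local property (\ref{loc}), and we make no claim about the exact set of periods that give the global moment stability studied in \cite{LMW}.

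\end{document}
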